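\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{Consumption and Healthcare with Aging: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Guasoni and Huang on optimal consumption and healthcare under Gompertz mortality. As in that theorem, savings earn a safe rate, risk aversion is a constant below one, each death reduces wealth, and the efficacy of healthcare is smooth and strictly concave with Inada conditions. Two parameter restrictions exclude the indefinite postponement of consumption and the arrest of aging. Once solved for the elasticity of consumption with respect to mortality, the Hamilton-Jacobi-Bellman equation becomes an explicit scalar differential equation. Nested intervals then give a global solution, two differentiations give its strict concavity, and a ratio of solutions gives uniqueness. Optimality follows from a single identity. Neither viscosity solutions nor Perron's method are needed.
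\end{abstract}

\section{Introduction}

A household that pays for healthcare gives up consumption today to face lower mortality tomorrow. The terms of this exchange shift over a lifetime, because adult mortality rises almost exponentially with age \citep{Gompertz1825}. \citet{GH} capture this effect in a model where health spending lowers the growth rate of mortality and every death costs the household a fraction of its wealth.

Their main theorem concerns a household with a safe investment and constant relative risk aversion below one. Under the conditions collected in Assumption~\ref{ass} below, it identifies the optimal consumption-wealth ratio, as a function of mortality, with the only nonnegative, strictly increasing solution of a first-order differential equation. The equation is implicit in the derivative and comes without a boundary condition.

The original proof is long. It applies Perron's method to a class of concave viscosity supersolutions, and obtains the subsolution property only at points of strict concavity. Linear pieces must then be excluded, which takes seven cases, and differentiability needs a further argument. Verification proceeds by induction on the number of deaths, with two transversality conditions.

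This paper proves the same theorem by calculus. If $u(m)$ is the consumption-wealth ratio at mortality $m$, the equation says that
\[
u(m)-c_0(m)=F\left(\frac{mu'(m)}{u(m)}\right),
\]
where $c_0$ is affine and $F$ is concave. The parameter restriction on healthcare is exactly the inequality $F'(1)>0$. Hence $F$ can be inverted on $[0,1]$, and the equation becomes explicit in a strip between two parallel lines. Solutions cross the edges of this strip only outwards, so one of them never leaves it. That solution is concave, because otherwise it would turn convex for good and escape. A single elementary lemma on sign changes drives both steps, and also uniqueness. The argument yields uniqueness in the whole class named in the theorem, whereas Corollary~A.1 of \citet{GH} treats concave solutions.\footnote{Statement and equation numbers refer to the arXiv versions of the papers cited.}

Several ingredients come from earlier work. The model, the equation, the two lines that bound the strip, and the explicit bounds are due to \citet{GH}. The concavity computation below exploits the same convexity that they use when testing the equation on affine functions. Trapping a solution in a region with outward crossings is the simplest case of the principle of \citet{Wazewski}, known as the antifunnel theorem in \citet{HW}. The verification rests on the classical compensation formula for point processes \citep{Bremaud}. The special cases needed here are proved in full.

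In the related literature, mortality is exogenous in \citet{Yaari1965} and responds to health investment in the line of work begun by \citet{Grossman1972}. \citet{AH} extend the present model to Epstein-Zin preferences, and take the solution of their differential equation from the Perron construction of \citet{GH}, which appears to be the only proof available so far. \citet{FZ} study a different model, with a lump-sum investment in health. For consumption problems driven by a diffusion, \citet{GHH} solve second-order equations without boundary values, by trapping solutions on growing intervals between a subsolution and a supersolution.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:ode} solves the differential equation and Appendix~\ref{app:ver} verifies optimality.

\section{The Model}\label{sec:model}

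\subsection{Definitions and Notation}

Fix a safe rate $r\in\R$, a time preference $\delta\ge0$, a natural growth rate of mortality $\beta>0$, and the share $\zeta$ of wealth that remains after a death. The \emph{efficacy} of healthcare is a nondecreasing concave function $g:\R_+\to\R_+$ with $g(0)=0$. Let $Z_1,Z_2,\dots$ be independent exponential random variables with mean one.

A \emph{policy} is a sequence $(c^n,h^n)_{n\ge0}$ of pairs of nonnegative measurable functions of $(t,Z_1,\dots,Z_n)$, locally integrable in $t$.\footnote{\citet{GH} describe $c^n$ and $h^n$ as Borel maps from $\R_+^n$ to $L^1_{\rm loc}$. Such maps have jointly measurable versions, so the two descriptions agree.} They are the rates of consumption and of health spending, as fractions of wealth, after $n$ deaths. The set of all policies is $\A$.

Given an initial mortality $m\ge0$, set $\tau_0:=0$ and define recursively
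\begin{gather*}
N_t:=n,\qquad (c_t,h_t):=(c^n(t),h^n(t))\qquad\text{for }\tau_n\le t<\tau_{n+1},\\
M_t:=m\exp\left(\int_0^t(\beta-g(h_s))\,ds\right),\qquad
\tau_{n+1}:=\inf\left\{t\ge\tau_n:\int_{\tau_n}^tM_s\,ds\ge Z_{n+1}\right\},
\end{gather*}
with $\inf\emptyset=\infty$. Thus $M$ is the mortality rate and $N$ counts deaths. Since $M_t\le me^{\beta t}$ and $\sum_nZ_n=\infty$ almost surely, only finitely many deaths occur in any bounded interval.

\subsection{Problem Formulation}

Starting from $x\ge0$, wealth at time $t$ is $\zeta^{N_t}X_t$, where $0^0:=1$ and
\[
X_t:=x\exp\left(\int_0^t(r-c_s-h_s)\,ds\right).
\]
With $U(y):=y^{1-\gamma}/(1-\gamma)$, the welfare of a policy and the value function are
\begin{equation}\label{problem}
J(x,m;c,h):=\E\left[\int_0^\infty e^{-\delta t}U(c_t\zeta^{N_t}X_t)\,dt\right],\qquad
V(x,m):=\sup_{(c,h)\in\A}J(x,m;c,h).
\end{equation}

\section{Main Results}\label{sec:main}

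Throughout, write
\[
k:=\frac{1-\gamma}{\gamma},\qquad a:=\frac{1-\zeta^{1-\gamma}}{\gamma},\qquad
\bar c:=\frac{\delta-(1-\gamma)r}{\gamma},\qquad c_0(m):=\bar c+am.
\]

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] The function $g$ is continuous on $\R_+$ and twice differentiable on $(0,\infty)$, with $g(0)=0$, $g'>0$, $g''<0$, $g'(0+)=\infty$, and $g'(\infty)=0$.
\item[(ii)] $0<\gamma<1$, $0\le\zeta<1$, and $\bar c>0$.
\item[(iii)] $g(I(k))<\beta$, where $I:=(g')^{-1}$.
\end{itemize}
\end{assumption}

These are the hypotheses of \citet[Theorem~3.1]{GH}, where $\zeta<1$ is implicit. That restriction is necessary: for $\zeta=1$ deaths are harmless, and the optimal consumption rate is the constant $\bar c$, which is not strictly increasing.

The reduced Hamilton-Jacobi-Bellman equation is
\begin{equation}\label{HJB}
u^2(m)-c_0(m)u(m)+\sup_{h\ge0}\big\{mu'(m)(g(h)-\beta)-k\,u(m)h\big\}=0,\qquad m>0.
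\end{equation}
This is their equation (3.10), with the factor $mu'(m)$ inside the supremum so that it also makes sense where $u'$ vanishes. A \emph{solution} is a continuous function on $\R_+$ that is differentiable and satisfies \eqref{HJB} on $(0,\infty)$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, equation \eqref{HJB} has exactly one nonnegative, strictly increasing solution $u^*$. This solution is strictly concave, and
\[
V(x,m)=\frac{x^{1-\gamma}}{1-\gamma}\,u^*(m)^{-\gamma}\qquad\text{for all }x,m\ge0.
\]
The supremum in \eqref{problem} is attained by
\begin{equation}\label{feedback}
\hat c_t:=u^*(M_t),\qquad \hat h_t:=I\left(\frac{k\,u^*(M_t)}{M_t\,(u^*)'(M_t)}\right),
\end{equation}
where $\hat h:=0$ if $m=0$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:exist}, \ref{prop:concave}, and \ref{prop:unique} establish the claims on $u^*$. Proposition~\ref{prop:ver} gives the value function and the optimal policy.
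\end{proof}

The same construction delivers the estimates that accompany the theorem. Define
\begin{equation}\label{uell}
\beta_g:=\beta-\sup_{h\ge0}\{g(h)-kh\},\qquad
u_\ell(m):=\left[\int_0^\infty\exp\left(-\int_0^tc_0(me^{\ell s})\,ds\right)dt\right]^{-1},\quad \ell>0.
\end{equation}
The substitution $y=e^{\ell t}-1$ shows that $u_\beta$ and $u_{\beta_g}$ are the functions called $u_0$ and $u_0^g$ in \citet{GH}.

\begin{theorem}\label{thm:bounds}
Under Assumption~\ref{ass}, $0<\beta_g<\beta$ and
\[
u_{\beta_g}(m)\le u^*(m)\le\min\{u_\beta(m),\,c_0(m)+\beta_g\}\qquad\text{for all }m>0.
\]
The difference $u^*(m)-c_0(m)$ increases strictly to $\beta_g$ as $m\to\infty$. For any positive initial mortality, $\hat h_t$ increases strictly to $I(k)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:bounds}.
\end{proof}

The bounds and the first limit are Theorem~3.2 of \citet{GH}, whose display (3.14) has the difference in the opposite order, evidently a misprint. The last claim is the rise of health spending with age described in their introduction.

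\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, the consumption-healthcare problem reduces to following one trajectory of an explicit scalar equation through a strip. Appendix~\ref{app:ode} uses the constants $\bar c$, $a$, and $k$ only through their positivity. It therefore also solves equation (3.17) of \citet{AH}, provided that the corresponding constants are positive and conditions (i) and (iii) hold. Verification with a risky asset, or with recursive utility, is not addressed here.

\appendix

\section{Proofs of Main Results}\label{app:ode}

Assumption~\ref{ass} is in force in both appendices.

\subsection{Reduction to an Explicit Equation}

For $p\ge0$, define
\begin{equation}\label{F}
F(p):=\min_{h\ge0}\{(\beta-g(h))p+kh\}.
\end{equation}
The minimum is attained at $H(p):=I(k/p)$ for $p>0$, and at $H(0):=0$. If $u$ is positive and nondecreasing on $(0,\infty)$, then dividing \eqref{HJB} by $u$ gives the equivalent equation
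\begin{equation}\label{reduced}
u-c_0=F(p_u),\qquad\text{where}\quad p_u(m):=\frac{mu'(m)}{u(m)}.
\end{equation}

\begin{lemma}\label{lem:F}
On $(0,1]$ one has $0<F'(1)\le F'=\beta-g(H)<\beta$. The function $F$ is concave and maps $[0,1]$ increasingly onto $[0,\beta_g]$. Its inverse $\Phi:[0,\beta_g]\to[0,1]$ is Lipschitz, and twice differentiable on $(0,\beta_g)$ with $\Phi'>0$ and $\Phi''>0$.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass}(i), $H$ is continuous on $\R_+$ and $H'>0$ on $(0,\infty)$. Differentiating $F=(\beta-g(H))p+kH$ and using $pg'(H)=k$ gives
\[
F'=\beta-g(H),\qquad F''=-g'(H)H'<0\qquad\text{on }(0,\infty).
\]
Now $F'(1)>0$ is Assumption~\ref{ass}(iii), while $F(0)=0$ and $F(1)=\beta_g$ by definition. Finally, $\Phi'=1/F'(\Phi)\le1/F'(1)$ and $\Phi''=-F''(\Phi)/F'(\Phi)^3>0$.
\end{proof}

The following observation is used in each of the next three propositions.

\begin{lemma}\label{lem:cross}
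Let $f$ be differentiable on $(0,\infty)$, with $f'>0$ at every zero of $f$. If $f(m_0)\ge0$, then $f>0$ on $(m_0,\infty)$.
\end{lemma}

\begin{proof}
The function is positive immediately to the right of $m_0$. At a first subsequent zero its derivative would be nonpositive.
\end{proof}

\subsection{Existence and Concavity}

\begin{proposition}[Existence]\label{prop:exist}
There is a $C^1$ function $u^*$ on $(0,\infty)$ that satisfies \eqref{reduced}, with
\[
c_0<u^*<c_0+\beta_g\qquad\text{and}\qquad 0<p_{u^*}<1.
\]
In particular, $u^*$ is positive and strictly increasing.
\end{proposition}

\begin{proof}
Extend $\Phi$ to $\R$ by $0$ on the left and by $1$ on the right, and consider
\begin{equation}\label{explicit}
mu'=u\,\Phi(z),\qquad z:=u-c_0.
\end{equation}
The right side is continuous, locally Lipschitz in $u$, and bounded by $|u|$. By the Picard-Lindel\"of theorem, each initial value problem has a unique solution on all of $(0,\infty)$, which depends continuously on the initial value. Since $mz'=(c_0+z)\Phi(z)-am$,
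\[
mz'=-am<0\quad\text{where }z=0,\qquad\qquad mz'=\bar c+\beta_g>0\quad\text{where }z=\beta_g.
\]
Lemma~\ref{lem:cross}, applied to $-z$ and to $z-\beta_g$, therefore shows that
\begin{equation}\label{back}
0\le z(n)\le\beta_g\quad\Longrightarrow\quad 0<z<\beta_g\ \text{ on }(0,n).
\end{equation}
For $n=1,2,\dots$, let $K_n$ be the set of values $u(1)$ of the solutions with $0\le z(n)\le\beta_g$. As a continuous image of $[0,\beta_g]$, the set $K_n$ is a nonempty compact interval, and $K_{n+1}\subset K_n$ by \eqref{back}. Let $u^*$ be a solution with $u^*(1)\in\bigcap_nK_n$. Then $0<z<\beta_g$ everywhere by \eqref{back}. Hence $p_{u^*}=\Phi(z)\in(0,1)$ and $z=F(p_{u^*})$.
\end{proof}

\begin{proposition}[Strict Concavity]\label{prop:concave}
$(u^*)''<0$ on $(0,\infty)$, and $u^*(0+)=\bar c$.
\end{proposition}

\begin{proof}
Write $u=u^*$, and evaluate $\Phi$ and its derivatives at $z=u-c_0\in(0,\beta_g)$. By Lemma~\ref{lem:F}, equation \eqref{explicit} can be differentiated twice. As $z''=u''$, this gives
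\begin{align}
mu''+(1-\Phi)u'&=u\Phi'z',\label{d1}\\
mu'''+(2-\Phi-u\Phi')u''&=2u'\Phi'z'+u\Phi''(z')^2.\label{d2}
\end{align}
Here $u$, $u'$, $1-\Phi$, $\Phi'$, and $\Phi''$ are all positive. By \eqref{d1}, $z'>0$ wherever $u''\ge0$. By \eqref{d2}, it follows that $u'''>0$ wherever $u''=0$.

Suppose that $u''(m_0)\ge0$. Then $z'(m_0)>0$, and $z''=u''>0$ on $(m_0,\infty)$ by Lemma~\ref{lem:cross}. Thus $z$ is unbounded, contradicting $z<\beta_g$.

Finally, $u(0+)\ge\bar c>0$, and concavity gives $0\le mu'(m)\le u(m)-u(0+)$. Hence $p_u(0+)=0$, and $u(0+)=\bar c$ by \eqref{reduced}.
\end{proof}

Set $u^*(0):=\bar c$ and $p_{u^*}(0):=0$. Then $u^*$ is a solution of \eqref{HJB}, and \eqref{reduced} holds at $m=0$ as well.

\subsection{Uniqueness}

\begin{proposition}[Uniqueness]\label{prop:unique}
Every nonnegative, strictly increasing solution of \eqref{HJB} equals $u^*$.
\end{proposition}

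\begin{proof}
Any such solution is positive on $(0,\infty)$, so it satisfies \eqref{reduced}.

\emph{Step 1: if $u$ and $v$ are two such solutions and $p_v\le1$, then $u\le v$.}
Note that $v=c_0+F(p_v)\ge\bar c$. Using $h=H(p_v)$ in the minimum that defines $F(p_u)$ gives
\[
u-v=F(p_u)-F(p_v)\le b\,(p_u-p_v),\qquad b:=\beta-g(H(p_v))\in(0,\beta].
\]
Let $\rho:=v/u$. Wherever $\rho<1$, it follows that
\begin{equation}\label{rho}
m\rho'=-\rho\,(p_u-p_v)\le-\frac{\rho\,(u-v)}{\beta}=-\frac{v\,(1-\rho)}{\beta}\le-\frac{\bar c\,(1-\rho)}{\beta}<0.
\end{equation}
Suppose that $\rho(m_0)<1$. Lemma~\ref{lem:cross}, applied to $\rho(m_0)-\rho$, shows that $\rho<\rho(m_0)$ on $(m_0,\infty)$. On that interval, \eqref{rho} bounds $m\rho'$ from above by a negative constant. Hence $\rho\to-\infty$, although $\rho$ is positive. So $\rho\ge1$ everywhere.

\emph{Step 2: every such solution $u$ has $p_u<1$.}
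Step 1 gives $u\le u^*<c_0+\beta_g$, so $F(p_u)<F(1)$. Since $F'(1)>0$, there is $q>1$ with $F\ge F(1)$ on $[1,q]$, and $p_u$ takes no value in this interval. Now $p_u(e^s)$ is the derivative of $\log u(e^s)$, and derivatives have the intermediate value property (Darboux's theorem). Thus either $p_u<1$ everywhere or $p_u>q$ everywhere. In the second case $u(m)\ge u(1)m^q$ for $m\ge1$, which contradicts $u<c_0+\beta_g$.

Step 1 now applies to $u$ and $u^*$ in both orders. Hence $u=u^*$ on $(0,\infty)$, and at $0$ by continuity.
\end{proof}

\subsection{Bounds and the Old-Age Limit}\label{sec:bounds}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Write $u=u^*$ and $p=p_{u^*}$. Lemma~\ref{lem:F} gives $0<\beta_g<\beta$ and $\beta_gp\le F(p)\le\beta p$, and Proposition~\ref{prop:exist} gives $u<c_0+\beta_g$.

Fix $m,\ell>0$ and let $E_t:=\exp(-\int_0^tc_0(me^{\ell s})\,ds)$. The function $E_t/u(me^{\ell t})$ vanishes as $t\to\infty$. Integrating its derivative over $\R_+$ and using \eqref{reduced},
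\[
\frac1{u(m)}=\int_0^\infty E_t\,\frac{c_0+\ell p}{c_0+F(p)}(me^{\ell t})\,dt.
\]
The fraction is at least one for $\ell=\beta$ and at most one for $\ell=\beta_g$. By \eqref{uell}, $u_{\beta_g}\le u\le u_\beta$.

Next, $z=u-c_0$ is positive and strictly concave on $(0,\infty)$, so $z'>0$. Thus $p=\Phi(z)$ is strictly increasing, and $u'>a$ yields
\[
1>p(m)>\frac{am}{c_0(m)+\beta_g}\longrightarrow1\qquad\text{as }m\to\infty.
\]
Hence $z=F(p)\uparrow\beta_g$. Under the policy \eqref{feedback}, mortality grows at the rate $F'(p(M_t))\ge F'(1)>0$. It therefore increases strictly to infinity, and $\hat h_t=H(p(M_t))$ increases strictly to $H(1)=I(k)$.
\end{proof}

\section{Verification}\label{app:ver}

\begin{proposition}[Verification]\label{prop:ver}
For all $x,m\ge0$ and $(c,h)\in\A$, one has $J(x,m;c,h)\le U(x)u^*(m)^{-\gamma}$. The rule \eqref{feedback} defines a policy in $\A$, for which equality holds.
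\end{proposition}

\begin{proof}
Fix a policy, abbreviate $u_t:=u^*(M_t)$ and $p_t:=p_{u^*}(M_t)$, and define
\begin{align*}
Y_t&:=e^{-\delta t}U(\zeta^{N_t}X_t)\,u_t^{-\gamma},\\
D_t&:=\big[\gamma u_t+(1-\gamma)c_t-u_t^\gamma c_t^{1-\gamma}\big]+\gamma\big[(\beta-g(h_t))p_t+kh_t-F(p_t)\big].
\end{align*}
The first bracket is nonnegative by the weighted arithmetic-geometric mean inequality, and the second by \eqref{F}. Both vanish if $c_t=u_t$ and $h_t=H(p_t)$. Also, $X_t\le xe^{rt}$ and $u_t\ge\bar c$ imply that
\begin{equation}\label{Ybound}
0\le Y_t\le U(x)\,\bar c^{\,-\gamma}e^{-\gamma\bar ct}.
\end{equation}

\emph{Step 1: a pathwise identity.}
Between deaths, $Y$ is absolutely continuous, with
\[
Y_t'=-\gamma Y_t\big[\bar c+kc_t+kh_t+(\beta-g(h_t))p_t\big]\qquad\text{a.e.}
\]
(This includes the case $m=0$, in which $M_t=p_t=0$.) Since $e^{-\delta t}U(c_t\zeta^{N_t}X_t)=Y_tu_t^\gamma c_t^{1-\gamma}$, equation \eqref{reduced} yields
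\[
Y_t'+e^{-\delta t}U(c_t\zeta^{N_t}X_t)+Y_tD_t=\gamma Y_t\big[u_t-\bar c-F(p_t)\big]=\gamma aM_tY_t.
\]
Each death multiplies $Y$ by $\zeta^{1-\gamma}=1-\gamma a$. Therefore, for every $T>0$,
\begin{equation}\label{path}
Y_T+\int_0^T\big(e^{-\delta t}U(c_t\zeta^{N_t}X_t)+Y_tD_t\big)\,dt+\gamma a\sum_{n\ge1}Y_{\tau_n-}1_{\{\tau_n\le T\}}=Y_0+\gamma a\int_0^TM_tY_t\,dt.
\end{equation}

\emph{Step 2: the two terms with the factor $\gamma a$ have the same mean.}
Condition on $Z_1,\dots,Z_n$ and work on the event $\{\tau_n\le T\}$. Let $\tilde M$ and $\tilde Y$ be the paths that $M$ and $Y$ would follow after $\tau_n$ if no further death occurred. These paths are determined by $Z_1,\dots,Z_n$, and they agree with $M$ and $Y$ until $\tau_{n+1}$. For $t\ge\tau_n$, the time $\tau_{n+1}$ has conditional survival function $S_t=\exp(-\int_{\tau_n}^t\tilde M_s\,ds)$, hence conditional density $\tilde M_tS_t$. Thus
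\[
\E\big[Y_{\tau_{n+1}-}1_{\{\tau_{n+1}\le T\}}\,\big|\,Z_1,\dots,Z_n\big]
=\int_{\tau_n}^T\tilde Y_t\tilde M_tS_t\,dt
=\E\bigg[\int_{\tau_n}^{\tau_{n+1}\wedge T}M_tY_t\,dt\,\bigg|\,Z_1,\dots,Z_n\bigg].
\]
Taking expectations on this event and summing over $n\ge0$ proves the claim. The common mean is finite by \eqref{Ybound} and $M_t\le me^{\beta t}$.

\emph{Step 3: conclusion.}
All terms in \eqref{path} are nonnegative. Take expectations, cancel the two equal terms, and let $T\to\infty$. By \eqref{Ybound} and monotone convergence,
\[
J(x,m;c,h)+\E\left[\int_0^\infty Y_tD_t\,dt\right]=Y_0=U(x)u^*(m)^{-\gamma},
\]
which proves the inequality.

Under the rule \eqref{feedback}, that is, $\hat c_t=u_t$ and $\hat h_t=H(p_t)$, mortality must solve
\[
M_t'=\big[\beta-g\big(H(p_{u^*}(M_t))\big)\big]M_t,\qquad M_0=m.
\]
The bracket is a continuous function of $M_t$ with values in $[F'(1),\beta]$. For $m>0$, separation of variables gives a unique solution on $\R_+$, and for $m=0$ the solution is $M\equiv0$. Hence $\hat c$ and $\hat h$ are deterministic and continuous, and $(c^n,h^n):=(\hat c,\hat h)$ for all $n$ is a policy in $\A$. For this policy $D\equiv0$, so equality holds.
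\end{proof}

\end{document}
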